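\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,booktabs,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\sphere}{\mathbb{S}^2}
\newcommand{\eps}{\varepsilon}
\newcommand{\fNL}{f_{\mathrm{NL}}}
\newcommand{\Phib}{\overline{\Phi}}
\newcommand{\Db}{\overline{D}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}

\title{Where the Gaussian approximation ends: tail transitions on Wiener chaos and for bispectrum estimators on the sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the logarithmic tail asymptotics, with the exact constant and at all diverging levels, of any sequence in a fixed Wiener chaos of order at least three whose intermediate derivatives are small in injective norm. The rate function depends on one parameter. It is Gaussian up to an explicit threshold, where a first-order transition occurs. We apply this to the Komatsu--Spergel--Wandelt estimator of primordial non-Gaussianity, under the Gaussian null hypothesis and for noiseless full-sky data. On a narrow band of multipoles $rL\le\ell\le L$, Gaussian $p$-values are correct up to an explicit bounded factor until a sharp threshold of order $\sqrt L$. Beyond it they are too small by an exponential factor, and the deviation is produced with the help of a single spot on the sky. On the full band, for spectral index $\alpha\ge2$, a second general theorem gives exponential tails. In the scale-invariant case these begin at an explicit level of order $\sqrt{\log L}$.
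\end{abstract}

\section{Introduction}\label{sec:intro}

Many statistics of Gaussian random fields are polynomials in a large number of variables, and the Stein--Malliavin method \cite{NP} describes their central fluctuations precisely. A claim of detection, however, rests on a tail probability. A bound on the total variation distance says nothing about events whose probability is below that bound.

A central instance is the estimator of the non-linearity parameter $\fNL$ of the Cosmic Microwave Background due to Komatsu, Spergel and Wandelt (KSW) \cite{KSW}. It is a weighted sum of sample bispectrum coefficients, whose limit theory goes back to Marinucci \cite{M06,M08}. Durastanti \cite{Dur} recast its narrow-band version as a least squares estimator in the third Wiener chaos and studied its distance from the normal law. Smith, Kamionkowski and Wandelt \cite{SKW} had stressed that significance levels depend on the whole distribution. Their simulations found the null law close to Gaussian out to four standard deviations, and they noted the cost of going further. We ask how far the Gaussian approximation extends, and what replaces it.

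The tails of Wiener chaos have been studied along two main lines. The method of cumulants \cite{SS}, developed for chaos by Schulte and Th\"ale \cite{ST}, gives Gaussian tails in a sufficient range and does not describe the end of that range. Lata\l a's theorem \cite{Lat} covers every level, but only up to multiplicative constants in the exponent. Exact constants are known for a single fixed chaos variable as the level grows \cite{Led}. The transition between the two regimes was found by Nagaev \cite{Nag} for sums of independent variables with stretched exponential tails (see also \cite{BKLP}). Smith \cite{Smi} derived the same transition, at a physical level of rigor, for power functionals of the Ornstein--Uhlenbeck process.

Our main contribution is a form of Nagaev's law that needs no decomposition into independent summands. Let $F$ be a sequence of unit-variance elements of the $q$-th chaos, $q\ge3$, and let $\eps$ be the injective norm of the kernel. Suppose that the derivatives of orders $2,\dots,q-1$ are small in the sense of Condition~\ref{cond:main}. Then, for every sequence of levels $x\to\infty$,
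\[
-\log\PP(F>x)\sim\min_{z\ge0}\ \tfrac12\left[z^2+(x-\eps z^q)_+^2\right].
\]
For a class of invariant cubic forms we also obtain the probability itself, with relative error $o(1)$, throughout the Gaussian phase. A complementary theorem treats cubic forms whose tails are governed by a random variance.

For the standardized narrow-band KSW estimator under $\fNL=0$, these results identify a threshold $x_L^*\asymp\sqrt L$, with its constant given by a planar variational problem, such that
\[
\frac{\PP(F>x)}{\Phib(x)}=\exp\left(\frac{\kappa_4x^4}{24}\right)(1+o(1))\qquad\text{for }0\le x\le(1-\eta)x_L^*.
\]
Here $\eta>0$ is arbitrary, $\Phib$ is the standard Gaussian tail and $\kappa_4\asymp L^{-2}$ is the fourth cumulant. At $x=(1+\eta)x_L^*$ the same ratio is exponentially large in $L$. On the full band the Gaussian phase is much shorter: for the scale-invariant spectrum it ends at a level of order $\sqrt{\log L}$.

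The proofs use the representation of entropy by drifts \cite{BD,Leh}, which Eldan \cite{Eld} applied to mean-field large deviations. Our regime is not mean-field, since a deterministic shift cannot produce the Gaussian part of the deviation. The key step splits an arbitrary drift into its component along the Clark--Ocone integrand of $F$ and a remainder, and shows that the two act on $F$ additively. All statements on estimators concern the null hypothesis and exactly observed harmonic coefficients.

Section~\ref{sec:preliminary} fixes the notation and the tools. Section~\ref{sec:main} states the general theorems and their consequences on the sphere. Section~\ref{sec:illustration} gives illustrations, and Section~\ref{sec:proofs} contains the proofs.

\section{Preliminary results}\label{sec:preliminary}

All objects may depend on an index that tends to infinity, which we usually suppress. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on it. We write $\|\cdot\|_p$ for the norm in $L^p(\PP)$.

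\subsection{Wiener chaos and Gaussian inequalities}

For a symmetric $k$-tensor $U$ on $\R^n$, let $\|U\|$ be its Hilbert--Schmidt norm, and write $U[v]=U(v,\dots,v)$. The injective norm is $\|U\|_*=\max_{|v|=1}|U[v]|$. By a theorem of Banach, it is also the maximum of $U(v_1,\dots,v_k)$ over unit vectors. We write $U(v)$ for the $(k-1)$-tensor obtained by fixing one argument.

Let $X,X',X''$ be independent standard Gaussian vectors in $\R^n$. For a symmetric $q$-tensor $S$, let $I_q(S)$ be the element of the $q$-th chaos with leading part $S[X]$. We consider
\[
F=F(X)=I_q(S),\qquad \Var F=q!\|S\|^2=1,\qquad q\ge3,
\]
so that $\nabla^{q-1}F(X)=q!\,S(X)$. Set
\begin{equation}\label{eq:parameters}
\eps=\|S\|_*,\qquad \Lambda=\eps^{-1/(q-1)},\qquad \omega_k=\E\|\nabla^kF(X)\|_*,\qquad \theta=\max_{2\le k<q}\Lambda^{k-1}\omega_k.
\end{equation}
Testing $S(X)$ against a maximizer of $|S[v]|$ gives $\omega_{q-1}\gtrsim\eps$, and hence $\theta\gtrsim1/\Lambda$.

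We use two inequalities for maps with values in a finite-dimensional normed space \cite{LT,Pis}. For a polynomial $P$ of degree $m$, a locally Lipschitz map $Q$ and $p\ge2$,
\begin{align}
\|P(X)\|_p&\le C_mp^{m/2}\,\|P(X)\|_1,\label{eq:hyper}\\
\|Q(X)-\E Q(X)\|_p&\le\tfrac\pi2\,\|\nabla Q(X)X'\|_p.\label{eq:pisier}
\end{align}
The second also holds for $p=1$. For real $Q$ it gives
\begin{equation}\label{eq:poincare}
\|Q-\E Q\|_p\lesssim\sqrt p\,\bigl\||\nabla Q|\bigr\|_p,
\end{equation}
which extends to Wiener space with the Malliavin derivative.

When $q=3$, define a positive semidefinite matrix $R$ and a number $\rho$ by
\[
\langle v,Rv\rangle=18\|S(v)\|^2,\qquad \rho^2=\|R\|_*.
\]
Then $\tr R=3$ and $\eps\le\rho\le\sqrt3$. Lata\l a's theorem \cite{Lat} (see \cite{AW} for the form without decoupling) states that, for any symmetric $3$-tensor $S$, normalized or not, and $p\ge2$,
\begin{equation}\label{eq:latala}
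\|I_3(S)\|_p+\|S(X,X',X'')\|_p\lesssim p^{1/2}\|S\|+p\rho+p^{3/2}\eps.
\end{equation}
Its analogue for a symmetric matrix $U$ is $\|I_2(U)\|_p\lesssim p^{1/2}\|U\|+p\|U\|_*$. If $\|S\|\le1$, we have
\begin{equation}\label{eq:opnorm}
\E\|S(X)\|_*\lesssim\rho\sqrt{\log 2n},\qquad \E\|S(X)\|_*\lesssim\rho+\sqrt\eps.
\end{equation}
The first bound is the matrix Khintchine inequality \cite{Tro}, because $\sum_iS(e_i)^2=R/18$. For the second, note that given $X$ the $L^p$ norm of $S(X,X',X'')$ is at least $cp\|S(X)\|_*$, and use \eqref{eq:latala} with $p=2/\eps$.

\subsection{Entropy and drifts}

Let $W$ be a Brownian motion in $\R^n$ on a filtered probability space. A \emph{drift} is a progressively measurable process $b$ with paths in $\HH=L^2([0,1];\R^n)$. We always write $h=\int_0^1b_s\,ds$. Let $A$ be a Borel set with $\PP(X\in A)>0$. We use two consequences of F\"ollmer's entropy formula \cite{Leh}.
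\begin{enumerate}
\item[(F1)] On a suitable filtered space there are $W$ and $b$ such that $W_1+h$ has the law of $X$ given $X\in A$, and $\frac12\E\|b\|_\HH^2=-\log\PP(X\in A)$.
\item[(F2)] For every drift, the relative entropy of $W_1+h$ with respect to $X$ is at most $\frac12\E\|b\|_\HH^2$. Consequently
\[
-\log\PP(X\in A)\le\frac{\frac12\E\|b\|_\HH^2+\log2}{\PP(W_1+h\in A)}.
\]
\end{enumerate}

\subsection{Bispectrum estimators as cubic forms}\label{sec:bispectrum}

Let $T_G=\sum_\ell T_\ell$ be a real isotropic Gaussian field on $\sphere$ with angular power spectrum $C_\ell>0$. We observe the multipoles in a band $L_0\le\ell\le L$, with $L_0\ge1$. Let $H_L$ be the real span of the corresponding spherical harmonics, with the norm of $L^2(\sphere)$. The whitened field $X=\sum_\ell C_\ell^{-1/2}T_\ell$ is a standard Gaussian vector in $H_L$. For symmetric real weights $w$, set
\begin{equation}\label{eq:G}
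G(f)=\sum_{L_0\le\ell_1,\ell_2,\ell_3\le L}w_{\ell_1\ell_2\ell_3}\int_{\sphere}f_{\ell_1}f_{\ell_2}f_{\ell_3},\qquad F=\frac{G(X)}{\sqrt{\Var G(X)}}.
\end{equation}
By the Gaunt formula \cite{MP}, each integral in $G(X)$ is a multiple of the normalized sample bispectrum $\widehat B_{\ell_1\ell_2\ell_3}$. The KSW estimator for the local model $T_G+\fNL(T_G^2-\E T_G^2)$ is a positive multiple of $G(X)$, with
\begin{equation}\label{eq:ksw}
w_{\ell_1\ell_2\ell_3}=\frac{C_{\ell_1}C_{\ell_2}+C_{\ell_1}C_{\ell_3}+C_{\ell_2}C_{\ell_3}}{3\sqrt{C_{\ell_1}C_{\ell_2}C_{\ell_3}}},\qquad C_\ell=A(1+\ell)^{-\alpha}.
\end{equation}
The version in \cite{Dur} has $L_0=rL$ and omits the triples with a repeated index.

The form $G$ is rotation invariant, and $H_L$ contains no nonzero invariant vector. The trace of its kernel therefore vanishes, so $F$ lies in the third chaos. Put $N_\ell=2\ell+1$ and
\[
g_{\ell_1\ell_2\ell_3}=\frac{N_{\ell_1}N_{\ell_2}N_{\ell_3}}{4\pi}\begin{pmatrix}\ell_1&\ell_2&\ell_3\\0&0&0\end{pmatrix}^2,\qquad\text{so that}\qquad\sum_{\ell_3\ge0}g_{\ell_1\ell_2\ell_3}=\frac{N_{\ell_1}N_{\ell_2}}{4\pi}.
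\]
By Schur's lemma, $R$ acts on the harmonics of degree $\ell$ as a scalar $a_\ell$. Orthogonality of the Wigner $3j$-symbols gives
\begin{equation}\label{eq:eigen}
\Var G(X)=6\sum_{\ell_1,\ell_2,\ell_3}w_{\ell_1\ell_2\ell_3}^2g_{\ell_1\ell_2\ell_3},\qquad a_\ell=\frac{18}{N_\ell\Var G(X)}\sum_{\ell_2,\ell_3}w_{\ell\ell_2\ell_3}^2g_{\ell\ell_2\ell_3}.
\end{equation}

\section{Tail transitions and estimation of the non-linearity parameter}\label{sec:main}

\subsection{Tail asymptotics on Wiener chaos}

\begin{condition}\label{cond:main}
The order $q\ge3$ is fixed, $\theta\to0$, and $\max_{|v|=1}S[v]=\eps$.
\end{condition}

The last requirement is automatic for odd $q$, and for even $q$ it holds for $F$ or for $-F$. The condition does not involve the dimension, and it forces $\Lambda\to\infty$. By \eqref{eq:opnorm}, for $q=3$ it holds whenever $\rho^2\log 2n=o(\eps)$.

Define
\[
\mathcal I_q(s)=\min_{u\ge0}\tfrac12\left[u^2+(s-u^q)_+^2\right],\qquad s_q=\frac{q-1}{q-2}\left(\frac{q-2}{q}\right)^{q/(2q-2)}.
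\]
In particular $s_3=2\cdot3^{-3/4}$. The minimum is attained where $u^q\le s$, and a positive $u$ beats $u=0$ exactly when $2s>u^{2-q}+u^q$. The right-hand side has minimum $2s_q$. Hence $\mathcal I_q(s)=s^2/2$ for $0\le s\le s_q$, and $\mathcal I_q(s)<s^2/2$ for $s>s_q$.

Positive critical points solve $1-qsu^{q-2}+qu^{2q-2}=0$, whose left side is strictly convex in $u^{q-2}$. The minimizer $u(s)$ is therefore unique for $s\ne s_q$. It is zero below $s_q$ and jumps to a positive value at $s_q$. Replacing $u$ by $c^{1/q}u$ shows that
\begin{equation}\label{eq:regular}
\mathcal I_q(s)\le\mathcal I_q(cs)\le c^2\mathcal I_q(s),\qquad c\ge1.
\end{equation}

\begin{theorem}\label{thm:main}
Assume Condition~\ref{cond:main}.
\begin{enumerate}
\item[(a)] For every sequence $x\to\infty$,
\[
-\log\PP(F>x)\sim\Lambda^2\,\mathcal I_q(x/\Lambda).
\]
\item[(b)] If $x/\Lambda\to s\in(0,\infty)\setminus\{s_q\}$, then, conditionally on $F>x$, the ratio $\|S(X)\|_*/(\eps\Lambda)$ converges in probability to $u(s)$.
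\end{enumerate}
\end{theorem}

Part (b) gives an observable quantity that separates the two phases. Below the threshold we can remove the logarithm for a class of cubic forms. Let $\kappa_j$ denote the $j$-th cumulant of $F$.

\begin{theorem}\label{thm:ratio}
Let $q=3$, $\eps\to0$, $\rho=O(\eps)$ and $\log n=O(\log(1/\eps))$. Suppose that $S$ is invariant under a group of orthogonal maps with no nonzero common fixed vector. Then, for every $\eta\in(0,1)$, uniformly in $0\le x\le(1-\eta)s_3\Lambda$,
\[
\PP(F>x)=\Phib(x)\exp\left(\frac{\kappa_4x^4}{24}\right)(1+o(1)).
\]
\end{theorem}

When $\eps$ is much smaller than $\rho^2$, the Gaussian phase ends for a different reason.

\begin{theorem}\label{thm:mixture}
Let $q=3$ and $\eps=o(\rho^2)$. Put $J=1+\langle X,RX\rangle-\tr R$, and let $Z\sim\mathcal N(0,1)$ be independent of $X$. If $x\to\infty$ and $x=o(\rho^3/\eps^2)$, then
\[
\log\PP(F>x)\sim\log\PP\bigl(\sqrt{J_+}\,Z>x\bigr).
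\]
If in addition $\tr R^2=O(\rho^4)$, then
\begin{equation}\label{eq:huber}
-\log\PP(F>x)\sim\begin{cases}x^2/2,&x\le1/\rho,\\ x/\rho-1/(2\rho^2),&x\ge1/\rho.\end{cases}
\end{equation}
\end{theorem}

For cubic forms, Theorems~\ref{thm:main} and \ref{thm:mixture} thus describe the end of the Gaussian phase except possibly in the window $\rho^2\lesssim\eps\lesssim\rho^2\log 2n$.

\subsection{The narrow-band estimator}

Fix $r\in(0,1)$. Let $\Omega$ be the set of $(k_1,k_2)\in\R^2\times\R^2$ for which $|k_1|$, $|k_2|$ and $|k_1+k_2|$ lie in $[r,1]$.

\begin{condition}\label{cond:shape}
We have $L_0=\lceil rL\rceil$ and $w_{\ell_1\ell_2\ell_3}=\Psi\bigl(\frac{\ell_1+1}L,\frac{\ell_2+1}L,\frac{\ell_3+1}L\bigr)$, where $\Psi$ is a fixed smooth symmetric function on $(0,\infty)^3$ with
\[
\mathcal V=\frac{3}{2\pi^3}\int_\Omega\Psi(|k_1|,|k_2|,|k_1+k_2|)^2\,dk_1\,dk_2>0.
\]
The triples with a repeated index may be kept or omitted.
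\end{condition}

Up to a scalar factor, the weights \eqref{eq:ksw} have this form for every real $\alpha$, with
\[
\Psi(y_1,y_2,y_3)=(y_1y_2y_3)^{-\alpha/2}(y_1^\alpha+y_2^\alpha+y_3^\alpha).
\]
Let $H_\infty$ be the space of real $f\in L^2(\R^2)$ whose Fourier transform $\widehat f(k)=\int f(y)e^{-ik\cdot y}dy$ is supported in $r\le|k|\le1$. Define
\[
G_\infty(f)=\frac1{(2\pi)^4}\int_\Omega\Psi(|k_1|,|k_2|,|k_1+k_2|)\,\widehat f(k_1)\widehat f(k_2)\widehat f(-k_1-k_2)\,dk_1\,dk_2,
\]
and let $\mathcal M$ be the supremum of $G_\infty$ over the unit sphere of $H_\infty$.

Fix a point $o\in\sphere$. We say that a bounded sequence $f_L\in H_L$ \emph{converges weakly} to $f\in H_\infty$ if $L^{-1}f_L(\exp_o(y/L))\to f(y)$ for every $y\in\R^2$. It \emph{converges strongly} if the norms converge as well. A strongly convergent sequence is thus a single spot of radius $O(1/L)$.

\begin{lemma}\label{lem:scaling}
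Under Condition~\ref{cond:shape}, we have $0<\mathcal M<\infty$ and
\[
\Var G(X)\sim\mathcal VL^4,\qquad\rho\lesssim\frac1L,\qquad\eps\sim\frac{\mathcal M}{\sqrt{\mathcal V}\,L}.
\]
If $f_L\in H_L$ are unit vectors with $G(f_L)/L\to\mathcal M$, then, after rotations, a subsequence converges strongly to a maximizer of $G_\infty$.
\end{lemma}

\begin{theorem}\label{thm:narrow}
Assume Condition~\ref{cond:shape}, and let $F$ be given by \eqref{eq:G}. Set
\[
\Lambda_L=\bigl(\sqrt{\mathcal V}\,L/\mathcal M\bigr)^{1/2},\qquad x_L^*=2\cdot3^{-3/4}\Lambda_L.
\]
\begin{enumerate}
\item[(a)] We have $\kappa_4\asymp L^{-2}$. For every $\eta\in(0,1)$, uniformly in $0\le x\le(1-\eta)x_L^*$,
\[
\PP(F>x)=\Phib(x)\,e^{\kappa_4x^4/24}\,(1+o(1)).
\]
\item[(b)] For every sequence $x\to\infty$, $-\log\PP(F>x)\sim\Lambda_L^2\,\mathcal I_3(x/\Lambda_L)$.
\item[(c)] Let $x=s\Lambda_L$ with $0<s\ne s_3$. The field $X$ conditioned on $F>x$ can be coupled with a random $\xi\in H_L$ so that, in probability,
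\[
\sup_{\sphere}|X-\xi|=O\bigl(L\sqrt{\log L}\bigr),\qquad|\xi|/\Lambda_L\to u(s).
\]
If $s>s_3$, then also $G(\xi/|\xi|)/L\to\mathcal M$ in probability.
\item[(d)] The event $\mathcal E=\{\|S(X)\|_*\le L^{-1}\log L\}$ has probability tending to one. If $x\to\infty$ and $x=o(L/\log L)$, then
\[
\PP(\{F>x\}\cap\mathcal E)\le\exp\bigl(-(1-o(1))x^2/2\bigr).
\]
\end{enumerate}
\end{theorem}

\begin{remark}[The anatomy of a false detection]
The pointwise standard deviation of $X$ is of order $L$. Above the threshold, part (c) and Lemma~\ref{lem:scaling} show that the field contains one spot, of radius $O(1/L)$, whose height is of order $\sqrt L$ standard deviations. Part (d) shows that screening the data for such a feature restores the Gaussian bound, on the logarithmic scale, almost up to level $L$.

The order $\kappa_4\asymp L^{-2}$ is larger than the one computed in \cite{Dur}. That computation omits the joint cumulants of distinct bispectrum coefficients, which need not vanish when the coefficients share a multipole. Our proofs do not rely on it.
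\end{remark}

\subsection{The full-band estimator}

\begin{theorem}\label{thm:full}
Fix $L_0\ge1$ and $\alpha\ge2$. Let $F$ be given by \eqref{eq:G} and \eqref{eq:ksw}, with all triples kept. Set
\[
\sigma_L=\sum_{\ell=L_0}^L(2\ell+1)C_\ell,\qquad x_L=\sqrt{\sigma_L/C_{L_0}}.
\]
If $x\to\infty$ and $x=o(L^2\sigma_L^{-3/2})$, then
\[
-\log\PP(F>x)\sim\begin{cases}x^2/2,&x\le x_L,\\ x_Lx-x_L^2/2,&x\ge x_L.\end{cases}
\]
\end{theorem}

For $\alpha=2$ we have $x_L\sim(1+L_0)\sqrt{2\log L}$. For $\alpha>2$ the sequence $x_L$ is bounded, so the Gaussian approximation fails at every diverging level in the stated range. The special role of the lowest multipoles in the variance of this estimator was identified in \cite{CSZ}.

\section{Illustrations}\label{sec:illustration}

\paragraph{The loss of significance.} For $q=3$, the branch above the threshold has the parametric form
\[
s=u^3+\frac1{3u},\qquad\mathcal I_3(s)=\frac{u^2}2+\frac1{18u^2},\qquad u\ge3^{-1/4}.
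\]
A reading of $s\Lambda$ standard deviations has, to leading order, the significance of $\sqrt{2\mathcal I_3(s)}\,\Lambda$ Gaussian ones. Table~\ref{tab:rate} evaluates these formulas.

\begin{table}[!htbp]
\centering
\caption{The limiting law for $q=3$, from the threshold upwards.}\label{tab:rate}
\begin{tabular}{cccc}
\toprule
$s$&$\mathcal I_3(s)$&Share of the spot, $u^3/s$&True over nominal significance\\
\midrule
0.877&0.385&0.50&1.00\\
1.333&0.556&0.75&0.79\\
3.597&1.150&0.94&0.42\\
8.167&2.014&0.98&0.25\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{A single bispectrum coefficient.} Let $F$ be the standardization of $\int_{\sphere}T_\ell^3$, with $\ell$ even. Then $\rho^2=3/(2\ell+1)$. In the complex basis, the entries of $\sqrt6\,S$ are $3j$-symbols up to sign, and Stirling's formula gives
\[
\begin{pmatrix}\ell&\ell&\ell\\\ell/2&\ell/2&-\ell\end{pmatrix}^2=\frac{(2\ell)!\,((3\ell/2)!)^2}{(3\ell+1)!\,\ell!\,((\ell/2)!)^2}\asymp\ell^{-3/2}.
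\]
Hence $\eps\gtrsim\ell^{-3/4}$, and Theorem~\ref{thm:main} applies. Wang and Zhang \cite{WZ} proved that $|\int f^3|\lesssim\ell^{-1/6}$ for every real spherical harmonic $f$ of degree $\ell$ and unit norm. Since $g_{\ell\ell\ell}\asymp\ell$, this gives $\eps\lesssim\ell^{-2/3}$. Therefore $\log\PP(F>x)\sim-x^2/2$ whenever $x\to\infty$ and $x\le c\,\ell^{1/3}$, for some $c>0$.

\paragraph{Hermite variations.} Let $Y_j=\langle v_j,X\rangle$, $1\le j\le n$, be a stationary sequence with unit variance whose spectral density is bounded above and away from zero. Let $F$ be the standardization of $\sum_jH_q(Y_j)$, where $H_q$ is the Hermite polynomial. The variance of this sum is of order $n$.

For unit $v$ and $k\ge2$ we have $\sum_j|\langle v,v_j\rangle|^k\lesssim1$. Hence $\eps\lesssim n^{-1/2}$ and $\omega_k\lesssim n^{-1/2}(\log n)^{q/2}$. A unit vector orthogonal to $v_2,\dots,v_n$ shows that $\eps\gtrsim n^{-1/2}$. Condition~\ref{cond:main} thus holds for every $q\ge3$, and the transition occurs at $x\asymp n^{1/(2q-2)}$. This is a rigorous discrete-time counterpart, for Hermite polynomials, of the transition predicted in \cite{Smi}.

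\section{Proofs}\label{sec:proofs}

\subsection{Preliminary results}

Let $D_s$ and $M_s$ be the conditional expectations of $\nabla F(W_1)$ and $\nabla^2F(W_1)$ at time $s$. Then
\[
F(W_1)=\int_0^1D_s\cdot dW_s,\qquad dD_s=M_s\,dW_s,\qquad D_0=0,\qquad\E\|D\|_\HH^2=1.
\]
Put $\Db=\int_0^1D_s\,ds$. Given a drift $b$, define
\begin{equation}\label{eq:split}
y=\frac{\langle b,D\rangle_\HH}{\|D\|_\HH},\qquad\xi=h-\frac{y\,\Db}{\|D\|_\HH}.
\end{equation}
The vector $\xi$ is the time integral of the component of $b$ orthogonal to $D$. Therefore
\begin{equation}\label{eq:energy}
y^2+|\xi|^2\le\|b\|_\HH^2.
\end{equation}

\begin{lemma}\label{lem:drift}
Let $p\ge2$ and $t>0$, and suppose that $\vartheta=p^{q/2}\theta$ is smaller than a suitable constant depending on $q$. Let $b$ be a drift and $v$ a deterministic unit vector. Outside an event of probability $O(e^{-p})$, we have
\begin{equation}\label{eq:typical}
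\bigl|\|D\|_\HH-1\bigr|+\sup_s|v\cdot D_s|\lesssim\vartheta/\Lambda,\qquad\|S(W_1)\|_*\lesssim\vartheta\eps\Lambda,\qquad\|S(\Db)\|_*\lesssim\vartheta\eps,
\end{equation}
and, whenever $\|b\|_\HH\le t$,
\begin{align}
F(W_1+h)&=y+S[h]+O\Bigl(p^{q/2}\Bigl(1+t\omega_2+\sum_{k=2}^{q-1}t^k\omega_k\Bigr)\Bigr)\label{eq:first}\\
&=y+S[\xi]+O\bigl(p^{q/2}+\vartheta(t+\eps t^q)\bigr).\label{eq:second}
\end{align}
If $q=3$ and $\|b\|_\HH\le2\Lambda$, then also
\begin{equation}\label{eq:gradient}
|v\cdot\nabla F(W_1+h)|\le3\eps|\xi|^2+O(\vartheta).
\end{equation}
\end{lemma}

\begin{proof}
A random variable exceeds $e$ times its $L^p$ norm with probability at most $e^{-p}$. By \eqref{eq:hyper} and Doob's inequality, we may thus assume that
\[
|F(W_1)|\lesssim p^{q/2},\qquad\|\nabla^kF(W_1)\|_*\lesssim p^{q/2}\omega_k,\qquad\sup_s\|M_s\|_*\lesssim p^{(q-2)/2}\omega_2.
\]
The case $k=q-1$ gives the bound on $S(W_1)$.

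The vector $D_s$ is a function of $W_s$ with Jacobian $M_s$. The Malliavin derivative of $\|D\|_\HH$ therefore has norm at most $\sup_s\|M_s\|_*$. We apply \eqref{eq:poincare} with exponents $2$ and $p$, and use $\E\|D\|_\HH^2=1$. This gives $\bigl\|\|D\|_\HH-1\bigr\|_p\lesssim p^{q/2}\omega_2\le\vartheta/\Lambda$.

For a deterministic matrix $U$, Gaussian comparison gives $\E\|S(UX')\|_*\le\|U\|_{\mathrm{op}}\E\|S(X')\|_*$. Since $\E\nabla F=0$, inequality \eqref{eq:pisier} yields
\[
\E\|S(\nabla F(X))\|_*\lesssim\E\bigl\|S\bigl(\nabla^2F(X)X'\bigr)\bigr\|_*\lesssim\omega_2\,\omega_{q-1}\le\theta^2\eps.
\]
By Jensen's inequality and \eqref{eq:hyper}, the $L^p$ norm of $\|S(\Db)\|_*$ is $O(\vartheta\eps)$.

Let $h_s=\int_0^sb$. On $\{\|b\|_\HH\le t\}$, the martingale $\int h_s\cdot dD_s$ has quadratic variation at most $t^2\sup_s\|M_s\|_*^2$. By the exponential martingale inequality, we may assume that it is $O(p^{q/2}t\omega_2)$ there. The same argument bounds $\sup_s|v\cdot D_s|$, which completes \eqref{eq:typical}.

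Taylor's formula and integration by parts give
\begin{align*}
F(W_1+h)&=F(W_1)+D_1\cdot h+\sum_{k=2}^{q-1}\frac{\nabla^kF(W_1)[h]}{k!}+S[h],\\
D_1\cdot h&=y\|D\|_\HH+\int_0^1h_s\cdot dD_s.
\end{align*}
This proves \eqref{eq:first}. Next, $t^k\omega_k\le\theta t(t/\Lambda)^{k-1}\le\theta(t+\eps t^q)$. Every term of $S[h]-S[\xi]$ contains $\Db$ as an argument, so this difference is $O(t^q\|S(\Db)\|_*)=O(\vartheta\eps t^q)$. This proves \eqref{eq:second}.

Finally, for $q=3$,
\[
v\cdot\nabla F(W_1+h)=v\cdot D_1+6S(W_1,v,h)+3S(v,h,h).
\]
By \eqref{eq:typical}, and since $\eps\Lambda^2=1$, this equals $3S(v,\xi,\xi)+O(\vartheta)$.
\end{proof}

Let $\mathcal L$ be the Ornstein--Uhlenbeck generator. Define $\Gamma_0=F$ and $\Gamma_{j+1}=\langle\nabla F,-\nabla\mathcal L^{-1}\Gamma_j\rangle$. Then $\E\Gamma_j=\kappa_{j+1}/j!$ \cite[Chapter 8]{NP}. For smooth $\varphi$ with bounded derivatives, repeated integration by parts gives
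\begin{equation}\label{eq:edgeworth}
\E[F\varphi(F)]=\sum_{j=1}^{k-1}\frac{\kappa_{j+1}}{j!}\E\varphi^{(j)}(F)+\E\bigl[\Gamma_k\varphi^{(k)}(F)\bigr].
\end{equation}
Diagram estimates of the following kind appear for single bispectrum coefficients in \cite{M06,M08}.

\begin{lemma}\label{lem:graphs}
Under the assumptions of Theorem~\ref{thm:ratio}, for each fixed $k\ge1$ we have $\Gamma_k=\sum_{m\le k+3}I_m(U_m)$ with $\|U_m\|\lesssim\rho^{k-1}$. In particular $|\kappa_j|\lesssim\rho^{j-2}$. The odd cumulants vanish.
\end{lemma}

\begin{proof}
Consider the number obtained by contracting $V$ copies of $S$ along a connected cubic multigraph. If the graph has a bridge, the part on one side of it is an invariant vector, so the number is zero.

Otherwise the graph has no loop and no cut vertex. It then has an acyclic orientation with exactly one source and one sink \cite{LEC}. We contract in an order compatible with this orientation. The source and the sink are tensors of norm at most one. Every other vertex acts by the map $v\mapsto S(v)$ or by its adjoint, tensored with an identity, and this operator has norm at most $\rho$. The number is therefore at most $\rho^{V-2}$ in absolute value.

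By the product formula, each $U_m$ is a linear combination of contractions of $k+1$ copies of $S$ along connected graphs with $m\le k+3$ free legs. The coefficients depend only on $k$. If $m=0$, the bound above applies directly. If $m>0$, the squared norm of such a contraction is a closed connected diagram with $2k+2$ vertices, and is at most $\rho^{2k}$. The last assertion holds because $F$ is odd.
\end{proof}

\subsection{Main results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $t_x^2=2\Lambda^2\mathcal I_q(x/\Lambda)$. This is the minimum of $y^2+z^2$ subject to $y+\eps z^q\ge x$ and $z\ge0$. In particular $t_x\to\infty$, $t_x\le x$ and $\eps t_x^q\le x$. We apply Lemma~\ref{lem:drift} with $t=5t_x$, and with $p\to\infty$ so slowly that $\vartheta\to0$ and $p^{q/2}=o(x)$. The error in \eqref{eq:second} is then $o(x)$, with probability tending to one.

\emph{Upper bound.} Take the drift given by (F1) for $A=\{F>x\}$. With probability tending to one, either $\|b\|_\HH>t$ or $y+\eps|\xi|^q\ge(1-o(1))x$. In both cases, \eqref{eq:energy} and \eqref{eq:regular} give
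\begin{equation}\label{eq:pathwise}
\|b\|_\HH^2\ge(1-o(1))t_x^2.
\end{equation}
Taking expectations, we obtain $-\log\PP(F>x)\ge(1-o(1))t_x^2/2$.

\emph{Lower bound.} Fix $\eta\in(0,1/2)$. Let $(y_0,z)$ be optimal for the level $(1+\eta)x$, and let $v$ be a unit vector with $S[v]=\eps$. Take $b_s=zv+y_0D_s$. Since $\E D_s=0$,
\[
\E\|b\|_\HH^2=z^2+y_0^2\le(1+\eta)^2t_x^2.
\]
On the event \eqref{eq:typical} we have $\|b\|_\HH\le t$, $y=y_0+O(\vartheta t)$ and $\xi=zv+O(\vartheta t)$. By \eqref{eq:second}, $F(W_1+h)\ge(1+\eta-o(1))x$ with probability tending to one. Now (F2) gives $-\log\PP(F>x)\le(1+o(1))(1+\eta)^2t_x^2/2$. This proves (a).

\emph{Part (b).} Return to the drift given by (F1). By (a), the nonnegative variable $\|b\|_\HH^2/t_x^2$ has mean tending to one. Together with \eqref{eq:pathwise}, this shows that it tends to one in probability. Hence \eqref{eq:second} applies with probability tending to one, and $(y,|\xi|)/\Lambda$ asymptotically solves the minimization problem defining $\mathcal I_q(s)$. The minimizer is unique, and $x-y-o(x)\le S[\xi]\le\eps|\xi|^q$. Therefore, in probability,
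\begin{equation}\label{eq:structure}
y/\Lambda\to s-u(s)^q,\qquad|\xi|/\Lambda\to u(s),\qquad S[\xi]/\Lambda\to u(s)^q.
\end{equation}
We have $S[\xi]\le|\xi|^{q-1}\|S(\xi)\|_*$ and $\|S(\xi)\|_*\le\eps|\xi|$. It follows that $\|S(\xi)\|_*/(\eps\Lambda)\to u(s)$. Finally, \eqref{eq:split} and \eqref{eq:typical} give $\|S(W_1+h)-S(\xi)\|_*=O(\vartheta\eps\Lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
Here $\rho\asymp\Lambda^{-2}$ and $n\ge3/\rho^2$, so $\log n\asymp\log\Lambda$. We use Lemma~\ref{lem:drift} with $p=10\log n$. By \eqref{eq:opnorm} and $\theta\gtrsim1/\Lambda$,
\[
p^{3/2}\lesssim\vartheta\Lambda\lesssim(\log\Lambda)^2.
\]
In particular Condition~\ref{cond:main} holds, and $\vartheta\Lambda\to\infty$.

Fix $s'<s''<s_3$ with $s'>(1-\eta)s_3$. Let $\chi$ be a translate of a fixed smooth nonincreasing function, equal to one on $(-\infty,s'\Lambda]$ and to zero on $[s'\Lambda+1,\infty)$. Consider
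\[
\lambda=\zeta+i\tau,\qquad0\le\zeta\le(1-\eta)s_3\Lambda,\qquad|\tau|\le\Lambda^{1.1},
\]
and define
\[
\mathcal Z(\lambda)=\E[\chi(F)e^{\lambda F}],\qquad\varpi=e^{\zeta F}\mathbf 1\{F\le s'\Lambda+1\},\qquad\mathcal B=\mathcal Z(\zeta)+e^{\zeta^2/2}.
\]
We derive an approximate differential equation for $\mathcal Z$. All estimates are uniform in $\lambda$.

\emph{Step 1: the cutoff.} Theorem~\ref{thm:main} gives $\PP(F\ge s'\Lambda)=\exp(-s'^2\Lambda^2/2+o(\Lambda^2))$. Completing the square, we obtain
\begin{equation}\label{eq:cutoff}
\E[\varpi;F\ge s'\Lambda]\le e^{\zeta^2/2-c\Lambda^2}.
\end{equation}
In particular $\E\varpi\le\mathcal B$.

\emph{Step 2: the gradient avoids every fixed direction.} There is $c>0$ such that
\[
u^2+(s-u^3)_+^2\ge s^2+cu^2\qquad(0\le s\le s'',\ u\ge0).
\]
For $u^3\le s$ this follows from $2s_3u\le1+u^4$. For $u^3>s$ it follows from $s^2\le s_3^{4/3}u^2$.

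Let $v$ be a unit vector and $K$ a large constant. Apply (F1) to the set $A=\{F>s\Lambda,\ |v\cdot\nabla F|>K\vartheta\}$, and use Lemma~\ref{lem:drift} with $t=2\Lambda$. Put $u=|\xi|/\Lambda$. Outside an event of probability $O(n^{-10})$, either $\|b\|_\HH>2\Lambda$, or
\[
y/\Lambda+u^3\ge s-C\vartheta\qquad\text{and}\qquad3u^2\ge(K-C)\vartheta.
\]
If $K$ is large enough, both cases give $\|b\|_\HH^2\ge\Lambda^2(s^2+4\vartheta)$. Hence
\[
\PP\bigl(F>s\Lambda,\ |v\cdot\nabla F|>K\vartheta\bigr)\le\exp\bigl(-s^2\Lambda^2/2-\vartheta\Lambda^2\bigr).
\]
For $s=0$, the same proof works without the constraint on $F$. We sum over unit intervals of values of $F$ and use $\vartheta\Lambda\to\infty$. This gives
\begin{equation}\label{eq:direction}
\E\bigl[\varpi;|v\cdot\nabla F|>K\vartheta\bigr]\le e^{-\Lambda}\mathcal B.
\end{equation}

\emph{Step 3: two independent copies.} Let $Y=1+|\nabla F|+\|\nabla^2F\|$. The functions $\|\nabla^2F\|_*$ and $\|\nabla^2F\|$ are Lipschitz, with constants $O(\eps)$ and $O(\rho)$. By \eqref{eq:poincare}, for $P\ge2$,
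\[
\|Y\|_P\lesssim1+\sqrt P\,(\omega_2+\sqrt P\,\eps+\rho).
\]
This is $O(1)$ when $P=O(\Lambda^2)$. Since $\varpi\le e^{\Lambda^2}$ and $\mathcal B\ge1$, H\"older's inequality with exponent $\Lambda^2$ gives, for fixed $m\ge1$,
\[
\E[\varpi Y^m]\le e\,\mathcal B\,\|Y\|_{m\Lambda^2}^m\lesssim\mathcal B.
\]
Let primes on $F$, $Y$ and $\varpi$ denote evaluation at $X'$. Condition on $X'$, and take $v$ parallel to $\nabla F'$. On the event in \eqref{eq:direction}, use the Cauchy--Schwarz inequality. For fixed $j$ and $m$, we obtain
\begin{equation}\label{eq:replica}
\E\bigl[\varpi\varpi'\,|\langle\nabla F,\nabla F'\rangle|^j\,(YY')^m\bigr]\lesssim\vartheta^j\mathcal B^2.
\end{equation}

\emph{Step 4: the remainder in \eqref{eq:edgeworth}.} Let $\varphi(z)=\chi(z)e^{\lambda z}$, so that $|\varphi^{(j)}(F)|\lesssim\Lambda^{1.1j}\varpi$. By the chain rule,
\[
\nabla^m\bigl[\varphi^{(k)}(F)\bigr]=\sum_\pi\varphi^{(k+|\pi|)}(F)\bigotimes_{B\in\pi}\nabla^{|B|}F,
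\]
where $\pi$ runs over the partitions of $\{1,\dots,m\}$. Suppose that $\pi$ has $j$ singletons, so that $|\pi|\le j+(m-j)/2$. The squared Hilbert--Schmidt norm of the expectation of its term is an expectation over two independent copies. By \eqref{eq:replica}, that norm is at most a constant times
\[
\Lambda^{1.1k}\bigl(\Lambda^{1.1}\vartheta^{1/2}\bigr)^j\Lambda^{0.55(m-j)}\mathcal B\lesssim\Lambda^{1.1k+0.7m}\mathcal B.
\]
Now $\E[I_m(U)Q]=\langle U,\E\nabla^mQ\rangle$. Lemma~\ref{lem:graphs} therefore gives
\[
\bigl|\E[\Gamma_k\varphi^{(k)}(F)]\bigr|\lesssim\Lambda^{2-2k}\Lambda^{1.1k+0.7(k+3)}\mathcal B=\Lambda^{4.1-0.2k}\mathcal B.
\]
Take $k=50$, and let $\mathcal K(\lambda)=\sum_{j=2}^{50}\kappa_j\lambda^j/j!$. In the sum in \eqref{eq:edgeworth}, the terms in which $\chi$ is differentiated are negligible by \eqref{eq:cutoff}. We obtain
\begin{equation}\label{eq:ode}
\mathcal Z'(\lambda)=\mathcal K'(\lambda)\mathcal Z(\lambda)+O(\Lambda^{-5}\mathcal B).
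\end{equation}

\emph{Step 5: inversion.} By Lemma~\ref{lem:graphs},
\[
\mathcal K''(\lambda)=1+O(\Lambda^{-1.8}),\qquad\mathcal K'(\zeta)=\zeta+O(\Lambda^{-1}),\qquad\mathcal K(\zeta)=\frac{\zeta^2}2+\frac{\kappa_4\zeta^4}{24}+o(1),
\]
and $\kappa_4\zeta^4=O(1)$. Since $\mathcal Z(0)\to1$, Gronwall's inequality on the real axis gives $\mathcal Z(\zeta)\sim e^{\mathcal K(\zeta)}$. In particular $\mathcal B\asymp\mathcal Z(\zeta)$.

The function $\operatorname{Re}\mathcal K(\zeta+i\tau)$ decreases in $|\tau|$, because $\operatorname{Re}\mathcal K''>0$. Integrating \eqref{eq:ode} in the imaginary direction thus gives
\[
\frac{\mathcal Z(\zeta+i\tau)}{\mathcal Z(\zeta)}=\exp\Bigl(i\tau\mathcal K'(\zeta)-\frac{\tau^2}2\bigl(1+O(\Lambda^{-1.8})\bigr)\Bigr)+O(|\tau|\Lambda^{-5}).
\]
By Esseen's smoothing inequality, the law of $F$ under the density $\chi(F)e^{\zeta F}/\mathcal Z(\zeta)$ is within $O(\Lambda^{-1.1})$ of $\mathcal N(\mathcal K'(\zeta),1)$ in Kolmogorov distance.

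Take $\zeta=x$. The function $z\mapsto e^{-x(z-x)}\mathbf 1\{z>x\}$ has total variation at most two. Writing $\phi$ for the standard Gaussian density, we get
\[
\E[\chi(F);F>x]=\mathcal Z(x)e^{-x^2}\Bigl(\int_0^\infty e^{-xz}\phi\bigl(z+x-\mathcal K'(x)\bigr)\,dz+O(\Lambda^{-1.1})\Bigr).
\]
The integral is $(1+o(1))e^{x^2/2}\Phib(x)\gtrsim1/\Lambda$. The right-hand side is therefore $(1+o(1))\Phib(x)e^{\kappa_4x^4/24}$. Removing $\chi$ changes the left-hand side by at most $\PP(F>s'\Lambda)=o(\Phib(x))$.
\end{proof}

The next proof uses a time change, as does the original proof of the fourth moment theorem \cite{NuP}.

\begin{proof}[Proof of Theorem~\ref{thm:mixture}]
Define $t>0$ by $x=t+\rho t^2$, and put $p=t^2$. Then $t\to\infty$ and $t\eps=o(\rho)$. Call an event \emph{negligible} if its probability is eventually at most $e^{-Kt^2}$, for every $K$. If $\|Q\|_p=o(x)$, then $\{|Q|>\eta x\}$ is negligible for every $\eta>0$.

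\emph{Step 1: the influential directions.} Choose $\delta\to0$ so slowly that $\eps=o(\delta^2\rho^2)$. Let $E$ be spanned by the eigenvectors of $R$ with eigenvalue at least $\delta^2\rho^2$. Its dimension $d$ is at most $3/(\delta\rho)^2$. Hence $\eps d=o(1)$ and $\eps\sqrt d=o(\delta\rho)$.

Write $X=(U,Y)\in E\oplus E^\perp$. Split $S=S^0+S^1+S^2$ according to whether none, one, or at least two of the indices lie in $E$. The three parameters of $S^2$ in \eqref{eq:latala} are $O(\eps d)$, $O(\eps\sqrt d)$ and $O(\eps)$. Therefore $\|I_3(S^2)\|_p=o(x)$ and $\Var I_3(S^2)=o(1)$. The remaining part of $F$ is
\[
F_1=I_3(S^0)+3\bigl(\langle Y,A_UY\rangle-\tr A_U\bigr),
\]
where $A_U$ is the compression of $S(U)$ to $E^\perp$. Its variance given $U$ is
\[
J_0=\Var I_3(S^0)+18\|A_U\|^2,\qquad\E J_0=1-o(1).
\]
Thus $J-J_0=o(1)+I_2(R_1)$, where $\langle X,R_1X\rangle=\langle X,RX\rangle-18\|A_U\|^2$. We have $0\le R_1\le R$. The norm of $R_1$ is at most $36d\eps^2$ on $E$ and at most $\delta^2\rho^2$ on $E^\perp$. It follows that
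\begin{equation}\label{eq:variance}
\|J-J_0\|_p\lesssim o(1)+t\delta\rho+(t\delta\rho)^2=o(x^2/t^2),\qquad\|J_0\|_p\lesssim x^2/t^2.
\end{equation}

\emph{Step 2: time change.} Realize $Y$ as $W_1$, for a Brownian motion $W$ in $E^\perp$ independent of $U$. Then $F_1$ is a stochastic integral. Let $V$ be the $\HH$-norm of its integrand, so that $\E[V^2\mid U]=J_0$. The Malliavin derivative of $V$ with respect to $W$ has norm at most $6\sup_s\|S^0(W_s)\|_*+6\eps|U|$. By Doob's inequality, \eqref{eq:poincare} and \eqref{eq:opnorm}, the $L^p$ norm of this bound is
\[
O\bigl(\delta\rho+\sqrt\eps+t\eps+\eps\sqrt d\bigr)=o(\rho).
\]
Applying \eqref{eq:poincare} conditionally on $U$ gives $\|V-\sqrt{J_0}\|_p=o(x/t)$.

By the Dambis--Dubins--Schwarz theorem, $F_1=\beta(V^2)$ for a Brownian motion $\beta$ independent of $U$, on an enlarged space. Outside a negligible event, $|V^2-J_0|\le\delta'x^2/t^2$ for some deterministic $\delta'\to0$. Given $U$, the reflection principle shows that $\beta$ oscillates by more than $\eta x$ on this interval around $J_0$ with probability at most $C\exp(-c\eta^2t^2/\delta')$. Hence $\{|F-\beta(J_0)|>\eta x\}$ is negligible for every $\eta>0$.

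The variable $\beta(J_0)$ has the law of $\sqrt{J_0}\,Z$. Put $F_2=\sqrt{J_+}\,Z$. By \eqref{eq:variance}, $\|\sqrt{J_0}\,Z-F_2\|_p=o(x)$. For all $\eta\in(0,1/2)$ and $K$, we conclude that eventually
\begin{equation}\label{eq:sandwich}
\PP(F_2>(1+\eta)x)-e^{-Kt^2}\le\PP(F>x)\le\PP(F_2>(1-\eta)x)+e^{-Kt^2}.
\end{equation}

\emph{Step 3: the tail of $F_2$.} Diagonalize $R$, and write $J=1+\rho^2(X_1^2-1)+J_1$. The variable $J_1$ is centered, lies in the second chaos and is independent of $X_1$. By \eqref{eq:hyper}, $\PP(J_1\ge0)\ge c$. The event $\{X_1^2\ge1+t^2,\ J_1\ge0,\ Z\ge4t\}$ shows that $\PP(F_2>2x)\ge e^{-Ct^2}$. The additive errors in \eqref{eq:sandwich} are therefore harmless.

For $z\ge0$ we have $\Phib((1+\eta)z)\ge c_\eta\Phib(z)^{(1+2\eta)^2}$. Conditioning on $J$ and using Jensen's inequality, we find that the tail of $F_2$ satisfies the same inequality. Since $\PP(F_2>x)\to0$, letting $\eta\to0$ in \eqref{eq:sandwich} proves the first assertion.

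Now assume $\tr R^2=O(\rho^4)$, and take $\lambda=(1-\eta)\min(x,1/\rho)$. Then
\[
\E e^{\lambda F_2}\le1+\E e^{\lambda^2J/2}\le1+\exp\bigl(\lambda^2/2+C_\eta\lambda^4\tr R^2\bigr)\le C_\eta'e^{\lambda^2/2}.
\]
Markov's inequality gives the upper bound on the probability in \eqref{eq:huber}. For the lower bound, put $m=\max(1,\rho x)$, and use the event
\[
\bigl\{X_1^2\ge1+(m-1)/\rho^2,\quad J_1\ge0,\quad Z>x/\sqrt m\bigr\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scaling}]
\emph{The variance and $\rho$.} Let $\Delta$ be Heron's polynomial, that is, sixteen times the squared area of the triangle with the given sides. The squared $3j$-symbol in $g_{\ell_1\ell_2\ell_3}$ vanishes for odd $\ell_1+\ell_2+\ell_3$. For even sums, Stirling's formula shows that it is asymptotic to $(2/\pi)\Delta(\ell_1,\ell_2,\ell_3)^{-1/2}$, uniformly away from degenerate triangles \cite{MP}.

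Put mass $L^{-4}g_{\ell_1\ell_2\ell_3}$ at $(\ell_1,\ell_2,\ell_3)/L$, for $\ell_1,\ell_2$ in the band and all $\ell_3$. On $\{\Delta>0\}$, these measures converge vaguely to the image of $(4\pi^3)^{-1}dk_1\,dk_2$, restricted to $r\le|k_1|,|k_2|\le1$, under $(|k_1|,|k_2|,|k_1+k_2|)$. The sum rule for $g$ shows that the total masses converge, so the convergence is weak. The limit is absolutely continuous, so repeated indices do not contribute. Now \eqref{eq:eigen} gives $\Var G(X)\sim\mathcal VL^4$ and $a_\ell\lesssim L^{-2}$.

\emph{Reduction to products.} It remains to study the maximum of $G$ over unit vectors $f$. The terms with a repeated index contribute at most $C\sum_\ell\|f_\ell^2\|_{L^2}\lesssim\sqrt L$. We may therefore keep them. A Fourier series gives, on $[r,2]^3$,
\[
\Psi=\sum_jc_j\,\mu_{j1}\otimes\mu_{j2}\otimes\mu_{j3},\qquad\sum_j|c_j|<\infty,
\]
with real continuous $\mu_{ji}$ bounded by one. A function $\mu$ acts on $H_L$ as the multiplier $\mu((\ell+1)/L)$, and on $H_\infty$ as the multiplier $\mu(|k|)$. Both $G$ and $G_\infty$ then have the form $\sum_jc_j\int\prod_i(\mu_{ji}f)$. Since $\|f\|_{L^\infty}\lesssim L\|f\|_{L^2}$ on $H_L$, we have, for unit $f$,
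\begin{equation}\label{eq:sup}
|G(f)|\le\sum_j|c_j|\,\|\mu_{j1}f\|_{L^\infty}\lesssim L.
\end{equation}

\emph{Passage to the plane.} Let $e_{L,y}\in H_L$ represent the functional $f\mapsto L^{-1}f(\exp_o(y/L))$, and let $e_y\in H_\infty$ represent evaluation at $y$. The addition theorem and the Mehler--Heine formula give
\[
\langle\mu e_{L,y},e_{L,y'}\rangle\to\frac1{2\pi}\int_r^1\mu(k)\,\mathrm J_0(k|y-y'|)\,k\,dk=\langle\mu e_y,e_{y'}\rangle,
\]
where $\mathrm J_0$ is the Bessel function. So the Gram matrices of the vectors $\mu e_{L,y}$ converge, and the $e_y$ span a dense subspace of $H_\infty$. Approximation by finite combinations of these vectors gives the following facts:
\begin{itemize}
\item every bounded sequence has a weakly convergent subsequence;
\item every element of $H_\infty$ is a strong limit;
\item the inner product of a weakly and a strongly convergent sequence converges to that of the limits;
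\item multipliers preserve both kinds of convergence.
\end{itemize}

If three sequences converge weakly and one of them strongly, then $L^{-1}$ times the integral of their product converges to the integral of the product of the limits. Indeed, on $|y|\le K$ this is bounded convergence. Outside that disc, we bound one factor in $L^\infty$ and two in $L^2$. The strongly convergent factor has small $L^2$ norm there when $K$ is large.

In particular $\liminf L^{-1}\max G\ge\mathcal M$, so $\mathcal M<\infty$ by \eqref{eq:sup}. Since $\mathcal V>0$, polarization shows that $G_\infty\ne0$, so $\mathcal M>0$.

\emph{Compactness.} We argue as in \cite{BL}. Let $\mathcal M'=\limsup L^{-1}\max G$. Take unit vectors $f_L$ with $G(f_L)/L\to\mathcal M'$ along a subsequence. By \eqref{eq:sup}, after a further extraction there is a fixed $j$ with $\|\mu_{j1}f_L\|_{L^\infty}\gtrsim L$. Rotate a point where this supremum is attained to $o$. A subsequence then converges weakly to some $f$ with $m=\|f\|_{L^2}^2\in(0,1]$.

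Let $\tilde f_L$ converge strongly to $f$. Then $f_L-\tilde f_L$ converges weakly to zero, and its squared norm tends to $1-m$. In the expansion of $G(\tilde f_L+(f_L-\tilde f_L))$, the mixed terms are $o(L)$. Hence
\[
\mathcal M'\le G_\infty(f)+\mathcal M'(1-m)^{3/2}\le\mathcal Mm^{3/2}+\mathcal M'(1-m)^{3/2}.
\]
Since $0<\mathcal M\le\mathcal M'$, this forces $m=1$ and $G_\infty(f)=\mathcal M=\mathcal M'$. The argument applies to every maximizing sequence, which proves the remaining assertions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:narrow}]
We have $n\asymp L^2$, and Lemma~\ref{lem:scaling} gives $\rho\asymp\eps\asymp1/L$ and $\Lambda\sim\Lambda_L$. Theorems~\ref{thm:main} and \ref{thm:ratio} therefore apply, the latter with the rotation group. Lemma~\ref{lem:graphs} gives $\kappa_4\lesssim L^{-2}$. The fourth cumulant is a positive combination of squared norms of contractions \cite[Lemma 5.2.4]{NP}, and one of these contractions is $R/18$. Hence $\kappa_4\gtrsim\tr R^2\ge9/n$. With \eqref{eq:regular}, this proves (a) and (b).

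For (c), use the coupling in \eqref{eq:structure}. It remains to bound $X-\xi=W_1+y\Db/\|D\|_\HH$ uniformly. By Bernstein's inequality, the supremum of an element of $H_L$ is at most twice its maximum over a fixed set of $O(L^2)$ points. Evaluation at a point is $O(L)$ times the inner product with a unit vector $v$. Apply \eqref{eq:typical} with $p=10\log n$, and take a union bound. With probability tending to one, all these $v$ satisfy $|v\cdot W_1|\lesssim\sqrt{\log L}$ and $|y\,v\cdot\Db|=o(1)$.

For (d), we have $\omega_2\lesssim\sqrt{\log L}/L$ by \eqref{eq:opnorm}, so $\PP(\mathcal E)\to1$. Apply (F1) to $\{F>x\}\cap\mathcal E$, and use Lemma~\ref{lem:drift} with $t=x$ and $p=\log\log L$. With probability tending to one, $\|b\|_\HH\le x$ implies
\[
|S[h]|\le x^2\bigl(\|S(W_1+h)\|_*+\|S(W_1)\|_*\bigr)\lesssim x^2L^{-1}\log L=o(x).
\]
The error in \eqref{eq:first} is also $o(x)$, so $y\ge(1-o(1))x$ in that case. Hence $\E\|b\|_\HH^2\ge(1-o(1))x^2$.
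\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:full}]
We verify the assumptions of Theorem~\ref{thm:mixture}. In an admissible triple, the largest multipole is at most twice the middle one. Hence $w_{\ell_1\ell_2\ell_3}^2\lesssim C_{\min\ell_i}$. Fix a small $\delta>0$. If $\ell_1\le\delta^2L$ and $\ell_2,\ell_3\ge\delta L$, then $|\ell_2-\ell_3|\le\delta^2L$, and for large $L$
\[
w_{\ell_1\ell_2\ell_3}^2=\tfrac49C_{\ell_1}(1+O(\delta)).
\]
By the sum rule for $g$, these triples and their permutations contribute $(1+O(\delta))L^2\sigma_{\lfloor\delta^2L\rfloor}/(3\pi)$ to $\sum w^2g$. The other triples contribute
\[
O\bigl(\delta^2L^2\sigma_L+L^2(\sigma_L-\sigma_{\lfloor\delta^2L\rfloor})\bigr).
\]
Since $\alpha\ge2$, we have $\sigma_{\lfloor\delta^2L\rfloor}\sim\sigma_L$. Letting $\delta\to0$ gives $\Var G(X)\sim2L^2\sigma_L/\pi$.

The same estimates in \eqref{eq:eigen} give
\[
a_\ell\sim C_\ell/\sigma_L\quad\text{for fixed }\ell,\qquad a_\ell\lesssim C_\ell/\sigma_L+L^{-2}\quad\text{uniformly in }\ell.
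\]
Therefore $\rho^2\sim C_{L_0}/\sigma_L=x_L^{-2}$, and $\tr R^2=\sum_\ell N_\ell a_\ell^2\lesssim\rho^4$.

To bound $\eps$, let $f\in H_L$ be a unit vector, and put $\psi=\sum_\ell C_\ell^{1/2}f_\ell$. Then $G(f)=\int\psi^2\sum_\ell C_\ell^{-1/2}f_\ell$. We have $\|\psi\|_{H^{\alpha/2}}\lesssim1$, and the addition theorem gives $\|\psi\|_{L^\infty}\lesssim\sqrt{\sigma_L}$. The product estimate in Sobolev spaces \cite[Chapter 13]{Tay} yields
\[
|G(f)|\lesssim\|\psi^2\|_{H^{\alpha/2}}\lesssim\|\psi\|_{L^\infty}\|\psi\|_{H^{\alpha/2}}\lesssim\sqrt{\sigma_L}.
\]
Hence $\eps\lesssim1/L=o(\rho^2)$, and $\rho^3/\eps^2\gtrsim L^2\sigma_L^{-3/2}$. The result follows from \eqref{eq:huber}.
\end{proof}

\end{document}
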